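\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}\def\X{\mathbb{X}}\def\V{\mathbb{V}}\def\C{\mathcal{C}}
\def\O{\Omega}\def\ph{\varphi}\def\vt{\vartheta}\def\ve{\varepsilon}
\def\ox{\bar{x}}\def\ou{\bar{u}}\def\oz{\bar{z}}
\def\la{\langle}\def\ra{\rangle}\def\dist{\operatorname{dist}}

\begin{document}

\begin{center}
{\bf\Large Sharp Limits of Optimality Conditions\\ in Incomplete Spaces of Arcs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Mohammadi and Mordukhovich derived normal optimality conditions for Bolza problems with the velocity constraint $\dot x+g(t,x)\in\O_1$ in spaces such as $\C^k$, under a metric subregularity qualification. Their theorem concerns $W^{1,1}$-local minimizers and costs of linear growth in the velocity. We find the smoothness of $g$ at which these two restrictions can be lifted. For each $k\ge2$ and each nondecreasing superlinear $\Phi$, we construct a planar system with $g\in W^{k-1,\infty}$ that satisfies the qualification globally in $\C^k$, yet has only finitely many feasible $\C^k$ arcs below each level of $\int\Phi(|\dot x|)\,dt$. Every feasible arc is then a strong local minimizer of every continuous $\Phi$-coercive cost, and a $W^{1,q}$-local minimizer of every cost for all $q>1$. The optimality conditions fail even in Fritz John form. A second construction gives such a failure at one arc for $k=1$. Conversely, if $g\in\C^{k-1}$ and the constraint sets are closed and convex, then the same qualification yields normal conditions for $\C^1$ costs of arbitrary growth and for minimizers that are local only in the $\C^k$ norm.\\[1ex]
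{\bf Key Words.} Calculus of variations, velocity constraints, necessary optimality conditions, metric subregularity, incomplete spaces, growth conditions\\[1ex]
{\bf Mathematics Subject Classification} 49K15, 49K21, 49J53, 90C48}

\section{Introduction}

In the classical calculus of variations, a smooth minimizer of a smooth integral functional satisfies the Euler--Lagrange equation whatever the growth of the integrand. It suffices to compare the minimizer with curves that are close to it together with their derivatives.

Mohammadi and Mordukhovich \cite{MM} obtained necessary conditions in the presence of endpoint constraints and velocity constraints $\dot x+g(t,x)\in\O_1$. Their arcs range over any linear space between $\C^\infty$ and the space of absolutely continuous functions, and $g$ need only be measurable in $t$. Using the abstract results of \cite{MM1}, they get the conditions in {\em normal form} from {\em metric subregularity} of the constraints in the $W^{1,1}$ norm. This norm brings two restrictions that the classical theory does not have. The minimizer must be local in $W^{1,1}$, which excludes weak minimizers. The running cost must be Lipschitzian along all arcs of a $W^{1,1}$ ball, which excludes even $|\dot x|^2$. Since the minimizer is smooth, one may expect both restrictions to be artifacts of the proof.

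We show that, in the generality of \cite{MM}, no superlinear growth and no norm $W^{1,q}$ with $q>1$ can be allowed. In $\C^k$ with $k\ge2$ the failure is complete. We build a metrically subregular system in which {\em every} feasible arc is a strong local minimizer of {\em every} continuous cost with a prescribed superlinear lower bound. No condition beyond feasibility is necessary for local optimality in such a system.

In these examples $g$ depends on $k$ and on the prescribed growth, and it has {\em bounded} derivatives up to order $k-1$. We also prove that both restrictions can be removed once these derivatives are {\em continuous}. Thus the smoothness of $g$ in the examples cannot be raised. The positive result does not follow by repeating the argument of \cite{MM} in a stronger norm, since subregularity can be lost there; see Remark~\ref{norms}.

Earlier failures of the Euler--Lagrange equation have a different source. The minimizers of Ball and Mizel \cite{BM} have unbounded derivatives, and for regular integrands the equation still holds on an open set of full measure; see \cite{CV}. Gratwick \cite{G} constructed a continuous integrand and an absolutely continuous minimizer all of whose nonzero Lipschitzian variations have infinite cost. In our Example~\ref{quad} the cost is quadratic, the minimizer is the zero arc, and the equation fails on every interval. On the positive side, Koch and Kristensen \cite{KK} dispense with upper growth bounds in convex problems. Clarke \cite{C} covers weak minimizers among absolutely continuous arcs, with conditions in Fritz John form. Those conditions become normal in the absence of abnormal multipliers, which is also the basis of the known criteria against infimum gaps \cite{MPR,PR}. Metric subregularity allows abnormal multipliers, and so does our positive result.

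We proceed as follows. Section~\ref{prel} recalls the problem and the theorem of \cite{MM}, and Section~\ref{main} states our three main results. Sections~\ref{high} and~\ref{one} contain the constructions for $k\ge2$ and $k=1$, respectively. Section~\ref{pos} proves the positive result, and Section~\ref{concl} lists some remaining questions.

\section{Basic Definitions and Preliminaries}\label{prel}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $N_\O$, $T_\O$ for the normal and tangent cones of convex analysis. The space $AC$ of absolutely continuous arcs on $[0,T]$ carries the norm $\|x\|_{ac}:=|x(0)|+\|\dot x\|_1$. Given a linear space $\X$ of $\R^n$-valued arcs with $\C^\infty\subset\X\subset AC$, the {\em extended Bolza problem} is
\begin{equation}\label{P}
\begin{array}{ll}
\text{minimize}&\displaystyle J(x):=\ph\big(x(0),x(T)\big)+\int_0^T\vt\big(t,x(t),\dot x(t)\big)\,dt\quad\text{over }x\in\X\\[2ex]
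\text{subject to}&\dot x(t)+g\big(t,x(t)\big)\in\O_1\ \text{ a.e.},\qquad\big(x(0),x(T)\big)\in\O_2.
\end{array}
\end{equation}
Let $\mathcal S$ be the set of {\em feasible} arcs, i.e., of those $x\in\X$ that satisfy the constraints. For a function space $\V$, an arc $\ox\in\mathcal S\cap\V$ of finite cost is a {\em $\V$-local minimizer} if $J(\ox)\le J(x)$ for all $x\in\mathcal S\cap\V$ near $\ox$ in the topology of $\V$. The uniform topology gives {\em strong} local minimizers. These are in particular $W^{1,1}$-local minimizers, which are called $\X$-strong in \cite{MM}.

The hypotheses of \cite{MM} at a feasible arc $\ox$ are listed below. The one change is that we take the constraint sets to be closed rather than locally closed.

\medskip\noindent{\bf(H1)} $\ph$ is of class $\C^1$ near $(\ox(0),\ox(T))$.

\smallskip\noindent{\bf(H2)} $\vt$ is measurable in $t$ and of class $\C^1$ in $(x,v)$ near $(\ox(t),\dot{\ox}(t))$ for a.e.\ $t$. For some constant $\ell$ and all $x,y\in\X$ near $\ox$ in the norm $\|\cdot\|_{ac}$,
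\[
\big|\vt(t,x(t),\dot x(t))-\vt(t,y(t),\dot y(t))\big|\le\ell\big(|x(t)-y(t)|+|\dot x(t)-\dot y(t)|\big)\quad\text{a.e.}
\]

\noindent{\bf(H3)} $\O_1$ and $\O_2$ are closed and convex.

\smallskip\noindent{\bf(H4)} $g$ is measurable in $t$ and of class $\C^1$ in $x$. Both $g$ and $\nabla_xg$ are bounded on a tube around the graph of $\ox$.

\smallskip\noindent{\bf(H5)} ({\em Metric subregularity}.) For some $\kappa>0$ and all $x\in\X$ near $\ox$ in the norm $\|\cdot\|_{ac}$,
\begin{equation}\label{mscq}
\inf_{y\in\mathcal S}\|x-y\|_{ac}\le\kappa\int_0^T\dist\big(\dot x(t)+g(t,x(t));\O_1\big)\,dt+\kappa\dist\big((x(0),x(T));\O_2\big).
\end{equation}

A {\em multiplier} at $\ox$ is a pair $(\lambda_0,p)\in[0,\infty)\times AC$ satisfying the Euler--Lagrange equation, the Weierstrass--Pontryagin maximization condition, and the transversality inclusion:
\begin{align}
&\dot p=\lambda_0\nabla_x\vt+(\nabla_xg)^*\big(p-\lambda_0\nabla_v\vt\big)\quad\text{a.e.},\label{EL}\\
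&p-\lambda_0\nabla_v\vt\in N_{\O_1}\big(\dot{\ox}+g\big)\quad\text{a.e.},\label{max}\\
&\big(p(0),-p(T)\big)\in\lambda_0\nabla\ph+N_{\O_2}\big(\ox(0),\ox(T)\big).\label{tr}
\end{align}
Here the data are evaluated along $\ox$. The {\em normal form} of the conditions asks for a multiplier with $\lambda_0=1$, and the {\em Fritz John form} asks for a nonzero one.

\begin{Theorem}[\textbf{Mohammadi--Mordukhovich} {\cite[Theorem~3.1]{MM}}]\label{source}
Under {\rm(H1)--(H5)}, a $W^{1,1}$-local minimizer of \eqref{P} has a multiplier with $\lambda_0=1$.
\end{Theorem}

Every ball of the norm $\|\cdot\|_{ac}$ contains smooth arcs with arbitrarily large velocities, so (H2) is a linear growth condition. Its counterpart without any growth restriction is the following.

\medskip\noindent{\bf(H2$'$)} $\vt$ is measurable in $t$. There are $\delta,\ell>0$ such that, for a.e.\ $t$, the function $\vt(t,\cdot,\cdot)$ is of class $\C^1$ with gradient bounded by $\ell$ on the $\delta$-ball around $(\ox(t),\dot{\ox}(t))$.

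\medskip\noindent This holds automatically if $\vt\in\C^1$ and $\ox$ is Lipschitzian.

A {\em growth function} is a nondecreasing $\Phi\colon[0,\infty)\to[0,\infty)$ with $\Phi(r)/r\to\infty$ as $r\to\infty$. Put
\[
I_\Phi(x):=\int_0^T\Phi\big(|\dot x(t)|\big)\,dt.
\]
The sublevel sets of $I_\Phi$ are equicontinuous, because $|x(t)-x(s)|\le H|t-s|+I_\Phi(x)\sup_{r\ge H}r/\Phi(r)$ for all large $H$. We call $\vt$ {\em $\Phi$-coercive} if, on each bounded set of states $x$, we have $\vt(t,x,v)\ge c\,\Phi(|v|)-C$ with some $c,C>0$.

\section{The Smoothness Threshold for the Extended Bolza Problem}\label{main}

The first theorem is the main example of the paper.

\begin{Theorem}[\textbf{subregular systems in which every feasible arc is locally optimal}]\label{A}
Let $k\ge2$ be an integer and $\Phi$ a growth function. Put $n=2$, $T=1$, $\O_1=\R\times\{0\}$, and $\O_2=\R\times\{0\}\times\R^2$. There is $g\in W^{k-1,\infty}([0,1]\times\R^2;\R^2)$, infinitely differentiable in $x$, such that the following assertions hold whenever $\C^\infty\subset\X\subset\C^k$.
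\begin{itemize}
\item[\rm(i)] The zero arc is feasible, and {\rm(H3)--(H5)} hold at every feasible arc. Moreover, \eqref{mscq} holds with $\kappa=1$ for all $x\in\X$.
\item[\rm(ii)] Each sublevel set of $I_\Phi$, and each ball of $W^{1,q}$ with $1<q\le\infty$, contains only finitely many feasible arcs.
\item[\rm(iii)] For all continuous $\ph$ and $\vt$, every feasible arc is a $W^{1,q}$-local minimizer for each $q>1$. If in addition $\vt$ is $\Phi$-coercive, then every feasible arc is a strict strong local minimizer.
\item[\rm(iv)] Let $\ph=0$, and let $\vt=\vt(x,v)$ be of class $\C^1$ with $\partial_{x_1}\vt(0,0)\ne0$. At $\ox=0$, the system \eqref{EL}, \eqref{max} with $\lambda_0=1$ has no solution on any subinterval of $[0,1]$, and the only multiplier is the zero one.
\end{itemize}
\end{Theorem}

For $k=1$ we obtain a failure at a single arc.

\begin{Theorem}[\textbf{failure for continuously differentiable arcs}]\label{B}
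Let $\Phi$ be a growth function, $n=4$, $T=1$, and $\O_2=\R^8$. There are a closed convex set $\O_1$ and a bounded measurable $g$, infinitely differentiable in $x$, such that the following assertions hold whenever $\C^\infty\subset\X\subset\C^1$.
\begin{itemize}
\item[\rm(i)] The arc $\ox=0$ is feasible and satisfies {\rm(H3)--(H5)}. Moreover, \eqref{mscq} holds with $\kappa=1$ for all $x\in\X$.
\item[\rm(ii)] Let $J(x)=-x_1(0)+\int_0^1\theta(\dot x)\,dt$, where $\theta\in\C^1(\R^4)$ attains its minimum at $0$. Then $\ox$ is a $W^{1,q}$-local minimizer for each $q>1$, and it is a strong local minimizer if $\theta$ is $\Phi$-coercive. The only multiplier at $\ox$ is the zero one.
\end{itemize}
\end{Theorem}

A continuous $\theta$ with $\theta(v)/|v|\to\infty$, however slowly, is $\Phi$-coercive for $\Phi(r):=\inf_{|v|\ge r}\theta(v)-\inf\theta$. Hence Theorem~\ref{A} with $\vt=\theta(v)-x_1$ and Theorem~\ref{B} show that (H2) cannot be relaxed in Theorem~\ref{source} to any superlinear growth bound. The choice $\theta=0$ shows that $W^{1,1}$ cannot be replaced there by $W^{1,q}$ with $q>1$, even for linear costs.

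The situation is reversed when $W^{k-1,\infty}$ is replaced by $\C^{k-1}$.

\begin{Theorem}[\textbf{normal optimality conditions without growth assumptions}]\label{Cthm}
Assume that either
\begin{itemize}
\item[\rm(a)] $\V=\C^k$ with $1\le k\le\infty$, and $g$ is of class $\C^{k-1}$ in $(t,x)$; or
\item[\rm(b)] $\V=W^{1,\infty}$.
\end{itemize}
Let $\V\subset\X$, and let $\ox\in\V$ be a $\V$-local minimizer of \eqref{P} at which {\rm(H1)}, {\rm(H2$'$)}, and {\rm(H3)--(H5)} hold. Then $\ox$ has a multiplier with $\lambda_0=1$.
\end{Theorem}

\section{Systems with Prescribed Smooth Feasible Arcs}\label{high}

The constraint $\dot x_2=a(t,x_1)$ places no restriction on $x_1$ in $AC$. In $\C^k$ it requires $a(\cdot,x_1(\cdot))$ to be of class $\C^{k-1}$. We show that this requirement can select a prescribed sequence of functions $x_1$. The proof is a condensation of singularities, and the following lemma serves to keep the highest derivative of $a$ bounded.

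\begin{Lemma}[\textbf{almost one-sided bumps}]\label{bump}
For every integer $m\ge1$ and every $\ve\in(0,1)$ there is $\beta\in\C^\infty_c(-1,1)$ such that $-\ve\le\beta^{(m)}\le1$ everywhere and $\beta^{(m)}=1$ near $0$.
\end{Lemma}

\begin{proof}
Fix $\psi_0,\dots,\psi_{m-1}\in\C_c^\infty(1/2,1)$ with $\int t^i\psi_j\,dt=\delta_{ij}$ for $0\le i,j<m$. For $s\in(0,1/2)$ take $b_s\in\C_c^\infty(-s,s)$ with $0\le b_s\le1$ and $b_s=1$ near $0$. Put $b:=b_s-\sum_i\big(\int t^ib_s\,dt\big)\psi_i$. The subtracted term is $O(s)$, so $-\ve\le b\le1$ for small $s$. The moments of $b$ of order less than $m$ vanish. Hence the $m$-fold primitive of $b$ starting from $-1$ has compact support in $(-1,1)$, and we take it as $\beta$.
\end{proof}

\begin{Theorem}[\textbf{selection of a prescribed sequence}]\label{select}
Let $k\ge2$, and let $h_1,h_2,\ldots\in\C^\infty([0,1];\R)$ satisfy $\|h_j\|_{\C^1}\to\infty$ and
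\begin{equation}\label{transversal}
\big(h_i(t),\dot h_i(t)\big)\ne\big(h_j(t),\dot h_j(t)\big)\quad\text{for all }i\ne j\text{ and }t\in[0,1].
\end{equation}
Then there is a function $a=a(t,\xi)$ in $W^{k-1,\infty}([0,1]\times\R)$, infinitely differentiable in $\xi$, such that:
\begin{itemize}
\item[\rm(i)] $|\partial_\xi a|\le1$, and $a=\partial_\xi a=0$ on the graph of $h_1$;
\item[\rm(ii)] $a(\cdot,h_j(\cdot))\in\C^\infty$ for every $j$;
\item[\rm(iii)] $a(\cdot,h(\cdot))\notin\C^{k-1}$ for every $h\in\C^k([0,1];\R)$ that is not one of the $h_j$.
\end{itemize}
\end{Theorem}

\begin{proof}
Put $m:=k-1$ and $\mathcal H:=\{h_1,h_2,\dots\}$. The set $\mathcal H$ is closed in $\C^1$, since its bounded subsets are finite.

\smallskip{\bf Step 1: cutoff functions.} For $\nu\ge1$, let $\mathcal K_\nu$ consist of all $h\in\C^1$ such that $\|h\|_{\C^1}\le\nu$, the derivative $\dot h$ is $\nu$-Lipschitzian, and the $\C^1$ distance from $h$ to $\mathcal H$ is at least $1/\nu$. This set is compact in $\C^1$. Each $h\in\C^2\setminus\mathcal H$ belongs to $\mathcal K_\nu$ for all large $\nu$. Put
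\[
d_\nu(t,\xi):=\min_{j\le\nu}|\xi-h_j(t)|.
\]

Suppose that $h\in\C^1$ and $d_\nu(t,h(t))\equiv0$. The closed sets $\{t\mid h(t)=h_j(t),\ \dot h(t)=\dot h_j(t)\}$, $j\le\nu$, are pairwise disjoint by \eqref{transversal}. They cover $[0,1]$, because each $t$ is a limit of points $t'\ne t$ at which $h(t')=h_j(t')$ with one and the same $j$. By connectedness one of them is $[0,1]$, and so $h\in\mathcal H$.

It follows that the continuous functional $h\mapsto\max_td_\nu(t,h(t))$ is positive on $\mathcal K_\nu$. It is therefore bounded below there by some $2\delta_\nu>0$. The functions $d_\nu(\cdot,h(\cdot))$ with $h\in\mathcal K_\nu$ have a common Lipschitz constant. Thus we can divide $[0,1]$ into equal intervals of length at most $1/\nu$, called {\em $\nu$-cells}, so that each $h\in\mathcal K_\nu$ satisfies $d_\nu(t,h(t))\ge\delta_\nu$ throughout some $\nu$-cell.

Choose a smooth $\chi_\nu\colon[0,1]\times\R\to[0,1]$ with compact support that vanishes near the graphs of $h_1,\dots,h_\nu$ and equals $1$ where $d_\nu\ge\delta_\nu$ and $|\xi|\le\nu$. Then
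\begin{equation}\label{cell}
\text{for each }h\in\mathcal K_\nu\text{ there is a $\nu$-cell on which }\chi_\nu\big(t,h(t)\big)\equiv1.
\end{equation}

\smallskip{\bf Step 2: the induction.} Starting from $a_0:=0$, we construct smooth compactly supported functions $a_\nu$ on $[0,1]\times\R$, sets $Z_\nu\subset[0,1]$, and numbers $\gamma_\nu>0$. With $S_\nu:=\partial_t^ma_\nu$, they will have the following properties.
\begin{itemize}
\item[(P1)] $\|S_\nu\|_\infty<2$.
\item[(P2)] $|\partial_t^i\partial_\xi^l(a_\nu-a_{\nu-1})|\le2^{-\nu}$ for $i<m$ and $l\le\nu$.
\item[(P3)] $a_\nu=a_{\nu-1}$ near the graphs of $h_1,\dots,h_\nu$.
\item[(P4)] $S_\nu(t,\cdot)=S_{\nu-1}(t,\cdot)$ for $t\notin Z_\nu$, and $Z_\nu$ has measure at most $2^{-\nu}\min\{1,\gamma_1,\dots,\gamma_{\nu-1}\}$.
\item[(P5)] Each $\nu$-cell contains intervals $I^+$ and $I^-$ of length $\gamma_\nu$ such that $\pm S_\nu(t,\xi)\ge1/2$ whenever $t\in I^\pm$ and $\chi_\nu(t,\xi)=1$.
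\end{itemize}
Given $a_{\nu-1}$, choose $\ve\in(0,1)$ with $\|S_{\nu-1}\|_\infty+3\ve<2$, and take $\beta$ from Lemma~\ref{bump}. Pick two distinct interior points $t_i^+$ and $t_i^-$ in the $i$th $\nu$-cell. For $\tau>0$ put
\[
\beta_\pm(t):=\tau^m\sum_i\beta\Big(\frac{t-t_i^\pm}{\tau}\Big),\qquad
a_\nu:=a_{\nu-1}+\chi_\nu\big[(1-S_{\nu-1})\beta_++(-1-S_{\nu-1})\beta_-\big].
\]
Let $Z_\nu$ be the union of the intervals $[t_i^\pm-\tau,t_i^\pm+\tau]$. For small $\tau$ these intervals are disjoint and lie inside their cells. Property (P3) is clear, and (P4) holds for small $\tau$.

The derivatives of $\beta_\pm$ of order less than $m$ are $O(\tau)$. This gives (P2) for small $\tau$. By the Leibniz rule it also gives, uniformly in $(t,\xi)$,
\begin{equation}\label{Snu}
S_\nu=S_{\nu-1}+\chi_\nu\beta_+^{(m)}(1-S_{\nu-1})+\chi_\nu\beta_-^{(m)}(-1-S_{\nu-1})+O(\tau).
\end{equation}
At each point at most one of the coefficients $\chi_\nu\beta_\pm^{(m)}$ is nonzero, and it lies in $[-\ve,1]$. If it is nonnegative, the main part of \eqref{Snu} is a convex combination of $S_{\nu-1}$ and $\pm1$. If it is negative, the main part is at most $\|S_{\nu-1}\|_\infty+3\ve$ in absolute value. Hence (P1) holds for small $\tau$.

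Finally, $\beta_\pm^{(m)}=1$ on an interval around each $t_i^\pm$. There \eqref{Snu} gives $S_\nu=\pm1+O(\tau)$ wherever $\chi_\nu=1$. Fixing a small $\tau$, we get (P5) with some $\gamma_\nu>0$.

\smallskip{\bf Step 3: the limit.} By (P2), the functions $a_\nu$ converge uniformly to some $a$, together with all derivatives $\partial_t^i\partial_\xi^l$ with $i<m$. In view of (P1), all derivatives of $a_\nu$ of order at most $m$ are uniformly bounded, so $a\in W^{m,\infty}$. Assertion (i) follows from (P2) and (P3). Assertion (ii) holds because $a=a_{j-1}$ on the graph of $h_j$.

To prove (iii), let $h\in\C^k\setminus\mathcal H$ and $f:=a(\cdot,h(\cdot))$. By the chain rule,
\[
\frac{d^m}{dt^m}a_\nu\big(t,h(t)\big)=S_\nu\big(t,h(t)\big)+R_\nu(t).
\]
Here $R_\nu$ is a combination, with fixed continuous coefficients, of the derivatives $\partial_t^i\partial_\xi^la_\nu(t,h(t))$ with $i<m$. Thus $R_\nu$ converges uniformly to a continuous function $R$. By (P4) and the Borel--Cantelli lemma, the sequence $S_\nu(t,h(t))$ is eventually constant for a.e.\ $t$. Denote its limit by $s(t)$. Property (P1) and dominated convergence give $f^{(m)}=s+R$ in the sense of distributions. If $f\in\C^m$, then $s$ agrees a.e.\ with a uniformly continuous function.

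For large $\nu$, take the cell from \eqref{cell} and its subintervals $I^\pm$ from (P5). By (P4), the set $\bigcup_{\mu>\nu}Z_\mu$ has measure less than $\gamma_\nu$, and outside it we have $s(t)=S_\nu(t,h(t))$. So $s\ge1/2$ on a subset of $I^+$ of positive measure, and $s\le-1/2$ on a subset of $I^-$ of positive measure. Both subsets lie in an interval of length at most $1/\nu$. As $\nu\to\infty$, this contradicts uniform continuity.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{A}]
Replacing $\Phi$ by a smaller growth function only strengthens the theorem, so we may assume that
\begin{equation}\label{log}
\Phi(r)\le r\log(1+r)\quad\text{for all }r\ge0.
\end{equation}
Then $I_\Phi$ is bounded on every ball of $W^{1,q}$ with $q>1$.

Let $P_2,P_3,\dots$ be a sequence of polynomials dense in $AC([0,1];\R)$. Put $h_1:=0$. For $j\ge2$ choose a smooth $h_j$ with
\begin{equation}\label{hj}
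\|h_j-P_j\|_{ac}<1/j\quad\text{and}\quad I_\Phi(h_j)\ge j.
\end{equation}
To do so, add to $\dot P_j$ a smooth nonnegative spike of integral at most $1/(2j)$ that equals $H$ on an interval of length $1/(4jH)$. The resulting value of $I_\Phi$ is at least $\Phi(H-\|\dot P_j\|_\infty)/(4jH)$, which tends to infinity with $H$. By Sard's theorem, we can then add a small constant to $h_j$ so that $0$ is a regular value of $h_j-h_i$ for all $i<j$. This preserves \eqref{hj} and ensures \eqref{transversal}.

By \eqref{hj}, the sequence $\{h_j\}$ is dense in $AC$ and $\|\dot h_j\|_\infty\to\infty$. Take $a$ from Theorem~\ref{select}, and put $g(t,x):=(0,-a(t,x_1))$. The constraints of \eqref{P} become
\begin{equation}\label{system}
\dot x_2=a(t,x_1),\qquad x_2(0)=0.
\end{equation}
For a scalar $h\in AC$, let $x[h](t):=\big(h(t),\int_0^ta(s,h(s))\,ds\big)$. By Theorem~\ref{select}(ii) and (iii),
\[
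\mathcal S=\big\{x[h_j]\;\big|\;j\ge1\big\}\quad\text{whenever }\C^\infty\subset\X\subset\C^k.
\]

(i) We have $x[h_1]=0$, and (H3), (H4) are clear. Since $|\partial_\xi a|\le1$, the mapping $h\mapsto x[h]$ is continuous in the norm $\|\cdot\|_{ac}$. Hence every $x[h]$ lies in the closure of $\mathcal S$. For each $x\in\X$ we get
\[
\inf_{y\in\mathcal S}\|x-y\|_{ac}\le\|x-x[x_1]\|_{ac}=|x_2(0)|+\int_0^1|\dot x_2-a(t,x_1)|\,dt,
\]
which is \eqref{mscq} with $\kappa=1$.

(ii) This follows from $I_\Phi(x[h_j])\ge j$ for $j\ge2$ and from \eqref{log}.

(iii) By (ii), each feasible arc $\ox$ is isolated in $\mathcal S$ in the $W^{1,q}$ norm. Now let $\vt$ be $\Phi$-coercive. Then $I_\Phi$ is bounded on the set of feasible $x$ with $\|x-\ox\|_\infty\le1$ and $J(x)\le J(\ox)$. This set is thus finite, and a smaller uniform neighborhood of $\ox$ contains no member of it other than $\ox$.

(iv) Along $\ox=0$ we have $g=0$ and $\nabla_xg=0$. On any subinterval, \eqref{max} says that $p_1$ equals the constant $\lambda_0\partial_{v_1}\vt(0,0)$, while \eqref{EL} says that $\dot p_1=\lambda_0\partial_{x_1}\vt(0,0)$. Hence $\lambda_0=0$. For a multiplier, \eqref{EL} then makes $p$ constant, and \eqref{tr} gives $p(1)=0$.
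\end{proof}

\begin{Example}[\textbf{a quadratic cost}]\label{quad}
Take the system \eqref{system} built for $\Phi(r)=r\log(1+r)$, and let
\[
J(x):=\int_0^1\big(\dot x_1^2+(x_1-1)^2\big)\,dt.
\]
Then $J(0)=1$, while $J(x[h_j])\ge j$ for $j\ge2$ because $\Phi(r)\le r^2$. So the zero arc is the unique global minimizer in $\C^k$. It violates the Euler--Lagrange equation $\ddot x_1=x_1-1$ at every point. In $W^{k,\infty}$ the minimum is $0$, attained at $x[1]$. Thus there is a gap between $W^{k,\infty}$ and $\C^k$, although (H5) holds in both spaces.
\end{Example}

\section{The Case of Continuously Differentiable Arcs}\label{one}

For $k=1$ the preceding construction does not apply. The oscillations of $g$ would need amplitude of order one, and cutting them off in thin tubes would violate the bound on $\nabla_xg$. We use instead a Cantor set that stops a given equicontinuous family of graphs but can be bypassed at arbitrarily small cost in $W^{1,1}$. The overlapping boxes below are modeled on the blenders of Bonatti and D\'iaz \cite{BD}.

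\begin{Lemma}[\textbf{Cantor walls}]\label{wall}
Let $\mathcal F$ be an equicontinuous family of real functions on $[0,1]$, let $I\subset(0,1)$ be a nondegenerate compact interval, and let $c\in\R$ and $r>0$. There is a compact set $W\subset I\times[c-r,c+r]$, whose projection to the $t$-axis has measure zero, such that:
\begin{itemize}
\item[\rm(i)] the graph of every $h\in\mathcal F$ with $|h-c|\le r/2$ on $I$ meets $W$;
\item[\rm(ii)] the functions whose graphs miss $W$ form an open dense subset of $AC([0,1];\R)$.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $r_j:=10^{-j}r$. A box of generation $j$ will be a set $I'\times[c'-r_j,c'+r_j]$. Its time interval $I'$ is compact and nondegenerate, has length at most $100^{-j}$, and is so short that each $h\in\mathcal F$ oscillates by at most $r_{j+1}/4$ on it.

Start with one box of generation $0$, with $c'=c$ and $I'\subset I$. Give each box of generation $j$ twenty-one children, with centers $c'+ir_{j+1}/2$ for $|i|\le10$ and with pairwise disjoint time intervals inside $I'$. The children lie in their parent. Let $W$ be the intersection over $j$ of the unions of the boxes of generation $j$. Its projection has measure at most $(21/100)^j$ for each $j$.

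(i) Suppose that $h\in\mathcal F$ and $|h-c'|\le r_j/2$ on $I'$. Fix $t\in I'$ and choose a child whose center $c''$ is within $r_{j+1}/4$ of $h(t)$. Then $|h-c''|\le r_{j+1}/2$ on $I'$. By induction, the graph of $h$ meets a nested sequence of boxes, and hence it meets $W$.

(ii) Openness follows from the compactness of $W$. For density, let $h$ be smooth. For large $j$, it oscillates by less than $r_{j+1}/2$ on each time interval of generation $j$. Among the children of one box, those met by the graph then have centers in an interval of length less than $5r_{j+1}/2$, so there are at most five of them. Therefore the graph meets $O(5^j)$ boxes of generation $j$.

For each such box, add to $h$ a smooth function of total variation $6r_j$ that equals $3r_j$ on the time interval of this box, and vanishes at $0$ and on all other time intervals of generation $j$. The new graph misses every box of generation $j$. The change has norm $O(5^jr_j)$, which tends to $0$.
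\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{B}]
We again assume \eqref{log}.

\smallskip{\bf Step 1: the data.} For $m\ge1$ put $\ell_m:=2^{-m}$ and $\mathcal F_m:=\{h\in AC\mid I_\Phi(h)\le2^m\}$. Choose $t_m\in(0,\ell_m)$ so that each $h\in\mathcal F_m$ oscillates by at most $2\ell_m$ on $[0,t_m]$. Let $W_m$ be given by Lemma~\ref{wall} for $\mathcal F_m$, $I=[t_m/2,t_m]$, $c=24\ell_m$, and $r=20\ell_m$. These walls lie in the half-plane $\xi>0$ and shrink to the origin. Thus $\Sigma:=\{(0,0)\}\cup\bigcup_mW_m$ is compact, and its projection $Z$ to the $t$-axis is a compact null set.

Choose a smooth $\psi\colon\R^2\to[0,1]$ that vanishes exactly on $\Sigma$ and equals $1$ outside a bounded set. Choose also a smooth $\psi_0\colon\R\to[0,1]$ that vanishes exactly on $Z$. Put $\sigma:=\sin(1/\psi_0)$ off $Z$ and $\sigma:=0$ on $Z$. Since $Z$ has empty interior, $\sigma$ takes both values $\pm1$ in every neighborhood of every point of $Z$. Define
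\[
b(t,\xi):=\big(1-\psi(t,\xi)\big)\frac{(1,\xi)}{\sqrt{1+\xi^2}}\in\R^2,\qquad
g(t,x):=\big(0,\ \sigma(t)b(t,x_1),\ 0\big)\in\R^4,
\]
and let $\O_1:=\R\times D$, where
\[
D:=\Big\{(w,s)\in\R^2\times\R\;\Big|\;|w|\le1,\ s\ge0,\ |w_2|\le\sqrt{s(1-|w|^2)}\Big\}.
\]
The set $D$ is closed. It is convex because the geometric mean of two nonnegative concave functions is concave. So (H3) and (H4) hold. The zero arc is feasible, since $b(t,0)\in[0,1]\times\{0\}$. Below we write $x=(x_1,y)$ with $y\in\R^3$.

\smallskip{\bf Step 2: subregularity.} Given $x\in AC$, let $u(t)$ be the projection of $\dot y(t)+(\sigma(t)b(t,x_1(t)),0)$ onto $D$. Keep $x_1$ and $y(0)$, and replace $\dot y$ by $u-(\sigma b,0)$. The new arc satisfies the constraints, and its distance from $x$ equals the right-hand side of \eqref{mscq} with $\kappa=1$. To prove (i), it remains to approximate this arc in $AC$ by feasible $\C^\infty$ arcs.

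Perturb $x_1$ slightly so that its initial value is nonzero. Then all nearby graphs miss the origin and all walls outside a fixed finite collection. By Lemma~\ref{wall}(ii), there is a smooth $h$, as close to $x_1$ as we wish, whose graph misses $\Sigma$. The function $\tilde b:=b(\cdot,h(\cdot))$ satisfies $\max|\tilde b|<1$. Hence there is a constant $M$ with $(\sigma(t)\tilde b(t),M)\in D$ for all $t$.

By mollification, choose a smooth $D$-valued $\tilde u$ close to $u$ in $L^1$. Choose next a smooth $\eta\colon[0,1]\to[0,1]$ that equals $1$ near $Z$ and has support of small measure. Define $\tilde y$ by
\[
\tilde y(0)=y(0),\qquad\dot{\tilde y}=\eta\,(0,0,M)+(1-\eta)\big(\tilde u-(\sigma\tilde b,0)\big).
\]
The arc $(h,\tilde y)$ is smooth, because $1-\eta$ vanishes near $Z$. It is feasible, because
\[
\dot{\tilde y}+(\sigma\tilde b,0)=\eta\,(\sigma\tilde b,M)+(1-\eta)\tilde u\in D.
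\]
Choosing $h$, $\tilde u$, and $\eta$ in this order, we make $\dot{\tilde y}$ arbitrarily close to $u-(\sigma b,0)$ in $L^1$. This proves (i).

\smallskip{\bf Step 3: a hidden endpoint constraint.} Let $x\in\C^1$ be feasible. We claim that the graph of $x_1$ misses every $W_m$. Suppose that $(t_0,x_1(t_0))\in W_m$. Then $b_0:=b(t_0,x_1(t_0))$ is a unit vector with nonzero second coordinate. By continuity, the velocity constraint holds at every $t\notin Z$. Put $w:=(\dot x_2(t_0),\dot x_3(t_0))$. Letting $t\to t_0$ through points where $\sigma=\pm1$, we get
\[
\big(w\pm b_0,\ \dot x_4(t_0)\big)\in D.
\]
The two inequalities $|w\pm b_0|\le1$ force $w=0$. The definition of $D$ then forces the second coordinate of $b_0$ to vanish, a contradiction.

Let $\Lambda\ge1$, $I_\Phi(x)\le\Lambda$, and $0<x_1(0)\le16/\Lambda$. Choose $m\ge1$ with $16\ell_m<x_1(0)\le32\ell_m$. Then $2^m>\Lambda$, so $x_1\in\mathcal F_m$ and $|x_1-24\ell_m|\le10\ell_m$ on $[0,t_m]$. By Lemma~\ref{wall}(i), the graph of $x_1$ meets $W_m$, which is impossible. We have shown that
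\begin{equation}\label{hidden}
x\in\mathcal S,\quad I_\Phi(x)\le\Lambda,\quad|x_1(0)|\le16/\Lambda\quad\Longrightarrow\quad x_1(0)\le0.
\end{equation}

\smallskip{\bf Step 4: proof of (ii).} The inequality $J(x)<J(0)$ implies that $x_1(0)>0$. The functional $I_\Phi$ is bounded on balls of $W^{1,q}$. If $\theta$ is $\Phi$-coercive, it is also bounded on the set where $\|x\|_\infty\le1$ and $J(x)<J(0)$. Both minimality assertions thus follow from \eqref{hidden}.

Since $\nabla\theta(0)=0$, a multiplier satisfies $\dot p=(\nabla_xg)^*p$, $p(1)=0$, and $p(0)=(-\lambda_0,0,0,0)$. Hence $p\equiv0$ and $\lambda_0=0$.
\end{proof}

\section{Derivation of Necessary Conditions above the Threshold}\label{pos}

Throughout this section the assumptions of Theorem~\ref{Cthm} are in force. Hypothesis (H5) restores feasibility by corrections that are small only in $L^1$. We show that it can also be restored within a finite-dimensional family of variations, where all norms are equivalent. The argument combines chattering, as in relaxation theory \cite{W}, with a Lyusternik--Graves iteration \cite{I}.

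Put $\ou:=\dot{\ox}+g(\cdot,\ox)\in L^\infty$, $\oz:=(\ox(0),\ou)$, and $G(t):=\nabla_xg(t,\ox(t))$. We give $\R^n\times L^1$ the norm $\|(c,u)\|:=|c|+\|u\|_1$. For $z=(c,u)$ near $\oz$, let $x_z$ solve
\[
\dot x+g(t,x)=u,\qquad x(0)=c.
\]
By Gronwall's inequality, $z\mapsto x_z$ is a bi-Lipschitz correspondence between neighborhoods of $\oz$ and of $\ox\in AC$. Dominated convergence gives
\[
\int_0^T\sup_{|y-\ox(t)|\le\delta}|\nabla_xg(t,y)-G(t)|\,dt\to0\quad\text{as }\delta\downarrow0.
\]
Hence this correspondence is strictly differentiable at $\oz$. Its derivative takes $(e,v)$ to the solution $\xi$ of
\begin{equation}\label{lin}
\dot\xi+G\xi=v,\qquad\xi(0)=e.
\end{equation}
The endpoint mapping $\Psi(z):=(x_z(0),x_z(T))$ is therefore strictly differentiable at $\oz$. Its derivative has the form
\[
A(e,v)=\big(\xi(0),\xi(T)\big)=A_0e+\int_0^TB(t)v(t)\,dt
\]
with a continuous matrix function $B$. Put
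\[
K:=\big\{(c,u)\in\R^n\times L^1\;\big|\;u(t)\in\O_1\text{ a.e.}\big\},\qquad\rho(z):=\dist\big(\Psi(z);\O_2\big).
\]
Both sides of \eqref{mscq} are continuous in $AC$ near $\ox$, and $\X$ is dense in $AC$. So \eqref{mscq} holds for all absolutely continuous arcs near $\ox$. Consequently there is $\kappa_1>0$ such that
\begin{equation}\label{EB}
\text{each }z\in K\text{ near }\oz\text{ admits }z'\in K\text{ with }\rho(z')=0\text{ and }\|z'-z\|\le\kappa_1\rho(z).
\end{equation}

Fix $\ve:=1/(16\kappa_1)$. By a {\em bump} we now mean a smooth function $\phi\ge0$ with integral $1$, whose support lies in an open interval $I_\phi\subset(0,T)$ on which $B$ oscillates by at most $\ve$ in the operator norm.

\begin{Lemma}[\textbf{finitely many basic variations}]\label{basic}
There are bumps $\phi_1,\dots,\phi_m$, points $w_1^*,\dots,w_m^*\in\O_1$, and a constant $M\ge1$ with the following property. For every $v\in L^1$ with $\ou+v\in\O_1$ a.e., there are $\gamma_1,\dots,\gamma_m\ge0$ such that
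\[
\Big|\int_0^TBv\,dt-\sum_{j}\gamma_j\int_0^T\phi_jB(w_j^*-\ou)\,dt\Big|\le\ve\|v\|_1,\qquad\sum_j\gamma_j\big(1+|w_j^*|\big)\le M\|v\|_1.
\]
\end{Lemma}

\begin{proof}
Consider the vectors $B(t)(w-\ou(t))/|w-\ou(t)|$, where $t\in(0,T)$ is a Lebesgue point of $\ou$ and $w\in\O_1\setminus\{\ou(t)\}$. They form a bounded subset of $\R^{2n}$. Choose a finite $\ve/2$-net of this set, given by pairs $(t_j,w_j^*)$, and put $d_j:=|w_j^*-\ou(t_j)|$. Take as $\phi_j$ a mollifier centered at $t_j$, so narrow that it is a bump and that
\[
q_j:=d_j^{-1}\int_0^T\phi_jB(w_j^*-\ou)\,dt
\]
is within $\ve/2$ of the $j$th point of the net.

Given $v$, split the set $\{v\ne0\}$, up to a null set, into measurable sets $F_j$ on which $\big|Bv/|v|-q_j\big|\le\ve$. The numbers $\gamma_j:=d_j^{-1}\int_{F_j}|v|\,dt$ have the required properties for any $M\ge1$ that bounds all the ratios $(1+|w_j^*|)/d_j$.
\end{proof}

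Consider any finite list of bumps $\phi_1,\dots,\phi_N$ that begins with those of Lemma~\ref{basic}. For a parameter $\pi=\big(e,(\alpha_j,y_j)_{j\le N}\big)\in\R^n\times(\R\times\R^n)^N$, put
\[
\|\pi\|:=|e|+\sum_j\big(|\alpha_j|+|y_j|\big),\qquad L\pi:=\Big(e,\ \sum_j\phi_j\,(y_j-\alpha_j\ou)\Big).
\]
Then $\|L\pi\|\le C_0\|\pi\|$, where $C_0:=1+\|\ou\|_\infty$ does not depend on the list. Call $\pi$ {\em admissible} if every $(\alpha_j,y_j)$ lies in the convex cone $\{(\alpha,\alpha w)\mid\alpha\ge0,\ w\in\O_1\}$. For small admissible $\pi$ we have $\sum_j\alpha_j\phi_j\le1$, and so $\oz+L\pi\in K$ by convexity.

\begin{Theorem}[\textbf{finite-dimensional corrections}]\label{corr}
For each such list and each sufficiently small admissible $\pi$, there is a parameter $\pi^*$ with
\[
\oz+L\pi^*\in K,\qquad\rho(\oz+L\pi^*)=0,\qquad\|\pi^*-\pi\|\le4M\kappa_1\,\rho(\oz+L\pi).
\]
\end{Theorem}

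\begin{proof}
Put $z=(c,u):=\oz+L\pi$ and $r:=\rho(z)$, and note that $r=O(\|\pi\|)$. It suffices to find, for each small admissible $\pi$ with $r>0$, an admissible $\pi'$ such that
\begin{equation}\label{half}
\|\pi'-\pi\|\le2M\kappa_1r\quad\text{and}\quad\rho(\oz+L\pi')\le r/2.
\end{equation}
Indeed, the iterates of this step then stay small and converge. Their limit is the required $\pi^*$, since $K$ is closed and $\rho$ is continuous.

\smallskip{\bf Step 1: chattering.} Write $y_j=\alpha_jw_j$ with $w_j\in\O_1$. Divide $[0,T]$ into $\nu$ equal intervals. In each such interval $I$, choose disjoint subintervals of lengths $\alpha_j\int_I\phi_j\,dt$ for $j=1,\dots,N$. Let $E_j$ be the union of the $j$th subintervals, and let $E_0$ be the rest of $[0,T]$. For $j\ge1$, the set $E_j$ has measure $\alpha_j$ and lies in $I_{\phi_j}$ if $\nu$ is large.

Put $\hat u:=w_j$ on $E_j$ for $j\ge1$ and $\hat u:=\ou$ on $E_0$. Then $\hat z:=(c,\hat u)$ lies in $K$, and $\|\hat z-\oz\|\le C_0\|\pi\|$. As $\nu\to\infty$, the characteristic function of $E_j$ converges to $\alpha_j\phi_j$ weak$^*$ in $L^\infty$. Hence $\int_0^t(\hat u-u)\,ds\to0$ uniformly in $t$, and Gronwall's inequality gives $\Psi(\hat z)\to\Psi(z)$. Fix a large $\nu$ with
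\begin{equation}\label{e1}
|\Psi(\hat z)-\Psi(z)|\le r/8.
\end{equation}
Then $\rho(\hat z)\le2r$. By \eqref{EB}, there is $\Delta=(\Delta c,\Delta u)$ such that
\[
\hat z+\Delta\in K,\qquad\Psi(\hat z+\Delta)\in\O_2,\qquad\|\Delta\|\le2\kappa_1r.
\]

\smallskip{\bf Step 2: averaging.} Apply Lemma~\ref{basic} to the function $v$ that equals $\Delta u$ on $E_0$ and $0$ elsewhere. Define $\pi'$ by
\[
e':=e+\Delta c,\qquad\alpha_j':=\alpha_j+\gamma_j,\qquad y_j':=y_j+\int_{E_j}\Delta u\,dt+\gamma_jw_j^*,
\]
where the terms with $\gamma_j$ are omitted for $j>m$. Since $\O_1$ is closed and convex,
\[
y_j+\int_{E_j}\Delta u\,dt=\int_{E_j}(\hat u+\Delta u)\,dt\in\alpha_j\O_1.
\]
Thus $\pi'$ is admissible. Also $\|\pi'-\pi\|\le M\|\Delta\|$, which gives the first part of \eqref{half}.

Put $z':=\oz+L\pi'$. For $j\ge1$, the inclusion $E_j\subset I_{\phi_j}$ yields
\[
\Big|\int_{E_j}B\,\Delta u\,dt-\Big(\int_0^T\phi_jB\,dt\Big)\int_{E_j}\Delta u\,dt\Big|\le\ve\int_{E_j}|\Delta u|\,dt.
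\]
Adding these inequalities to the one from Lemma~\ref{basic}, we get
\begin{equation}\label{e2}
|A(z'-z)-A\Delta|\le\ve\|\Delta u\|_1\le r/8.
\end{equation}
The points $z$, $z'$, $\hat z$, and $\hat z+\Delta$ lie within $O(\|\pi\|)$ of $\oz$, while $z'-z$ and $\Delta$ are $O(r)$. The constants here do not depend on $\pi$ or $\nu$. For small $\pi$, strict differentiability therefore gives
\begin{equation}\label{e3}
|\Psi(z')-\Psi(z)-A(z'-z)|\le r/8,\qquad|\Psi(\hat z+\Delta)-\Psi(\hat z)-A\Delta|\le r/8.
\end{equation}
By \eqref{e1}--\eqref{e3}, we have $|\Psi(z')-\Psi(\hat z+\Delta)|\le r/2$. This proves the second part of \eqref{half}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Cthm}]
Fix a list of bumps. Write $\oz+L\pi=(c_\pi,u_\pi)$, and let $x^\pi$ be the corresponding arc. We first check that
\begin{equation}\label{conv}
x^\pi\in\V\quad\text{and}\quad x^\pi\to\ox\ \text{ in }\V\ \text{ as }\pi\to0.
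\end{equation}
Since $\|u_\pi-\ou\|_\infty=O(\|\pi\|)$, the equation $\dot x^\pi=u_\pi-g(t,x^\pi)$ gives $\|x^\pi-\ox\|_{W^{1,\infty}}=O(\|\pi\|)$. This settles case (b). In case (a) we have $\ou\in\C^{k-1}$, and so $u_\pi\to\ou$ in $\C^{k-1}$. If $x^\pi\to\ox$ in $\C^i$ for some $i<k$, the same equation shows that $x^\pi\in\C^{i+1}$ and $x^\pi\to\ox$ in $\C^{i+1}$. Induction from $i=0$ proves \eqref{conv}.

With $\xi$ from \eqref{lin}, define
\[
J'(e,v):=\big\la\nabla\ph,(\xi(0),\xi(T))\big\ra+\int_0^T\big(\la\nabla_x\vt,\xi\ra+\la\nabla_v\vt,v-G\xi\ra\big)\,dt.
\]
By (H2$'$), this is a bounded linear functional on $\R^n\times L^1$. The above $W^{1,\infty}$ estimate, (H1), (H2$'$), and dominated convergence give
\[
J(x^\pi)=J(\ox)+J'(L\pi)+o(\|\pi\|).
\]

Let $\pi$ be admissible, and apply Theorem~\ref{corr} to $\tau\pi$ with small $\tau>0$. The corrected parameter is $O(\tau)$. By \eqref{conv}, its arc is feasible and tends to $\ox$ in $\V$. The local minimality of $\ox$ yields
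\[
0\le\tau J'(L\pi)+M_1\,\rho(\oz+\tau L\pi)+o(\tau),\qquad M_1:=4M\kappa_1C_0\|J'\|.
\]
The constant $M_1$ does not depend on the list. Dividing by $\tau$ and letting $\tau\downarrow0$, we obtain
\begin{equation}\label{primal}
J'(\zeta)+M_1\dist\big(A\zeta;T_{\O_2}(\Psi(\oz))\big)\ge0
\end{equation}
for $\zeta=L\pi$.

As the list and the admissible parameter vary, the closure of the set of all $L\pi$ contains $K-\oz$. Indeed, each summable $\O_1$-valued function is an $L^1$ limit of $\O_1$-valued step functions with short steps. The characteristic function of a short interval is in turn an $L^1$ limit of positive multiples of bumps. Hence \eqref{primal} holds for all $\zeta\in K-\oz$.

The second term of \eqref{primal} is the maximum of $\la s,A\zeta\ra$ over the compact convex set of all $s\in N_{\O_2}(\Psi(\oz))$ with $|s|\le M_1$. By the minimax theorem, a single $s=(s_0,s_T)$ from this set satisfies
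\begin{equation}\label{dual}
J'(\zeta)+\la s,A\zeta\ra\ge0\quad\text{for all }\zeta\in K-\oz.
\end{equation}
Let $p$ solve the linear equation \eqref{EL} with $\lambda_0=1$ and $p(T)=-\nabla_{x_T}\ph-s_T$. Then
\[
\frac{d}{dt}\la p,\xi\ra=\la\nabla_x\vt,\xi\ra-\la\nabla_v\vt,G\xi\ra+\la p,v\ra.
\]
Thus \eqref{dual} takes the form
\[
\big\la\nabla_{x_0}\ph+s_0-p(0),e\big\ra-\int_0^T\big\la p-\nabla_v\vt,\ u-\ou\big\ra\,dt\ge0
\]
for all $e\in\R^n$ and all summable $\O_1$-valued $u$. Taking $u=\ou$ gives $p(0)=\nabla_{x_0}\ph+s_0$, and hence \eqref{tr}. Finally, take $e=0$, and let $u=w$ on an arbitrary measurable set and $u=\ou$ elsewhere. As $w$ runs over a countable dense subset of $\O_1$, this gives \eqref{max}.
\end{proof}

\begin{Remark}[\textbf{subregularity does not pass to stronger norms}]\label{norms}
Consider the scalar constraints $\dot x\ge0$ and $x(0)=x(T)=0$, for which $\mathcal S=\{0\}$. Hypothesis (H5) holds because
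\[
\|\dot x\|_1=x(T)-x(0)+2\int_0^T\max\{-\dot x,0\}\,dt.
\]
For a nondecreasing arc with $x(0)=0$, the constraint violation equals $\|\dot x\|_1$. This does not control $\|\dot x\|_q$ for any $q>1$, so subregularity fails in the norms of $W^{1,q}$ and $\C^k$. The system also has the abnormal multiplier $\lambda_0=0$, $p\equiv-1$.
\end{Remark}

\section{Conclusions}\label{concl}

For the extended Bolza problem in $\C^k$, the reach of the metric subregularity qualification depends on the continuity of the derivatives of $g$ of order $k-1$. If they are continuous, normal optimality conditions hold for $\C^k$-local minimizers and for $\C^1$ costs of any growth. If they are merely bounded, the theorem of \cite{MM} extends neither to any class of superlinear costs nor to $W^{1,q}$-local minimizers with $q>1$.

The example for $k=1$ is weaker than those for $k\ge2$. It uses a nonpolyhedral velocity set, and its contradiction involves the transversality inclusion. We have not determined whether either feature can be avoided. We also do not know whether similar examples exist with $g$ real analytic in the state variable.

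\end{document}
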